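# On the Value of Accuracy in a Class of Optimal Search Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A searcher pays for a sequence of imprecisely placed search points, learns only on which side of an uncertain nonnegative boundary each one fell, and is rewarded for the furthest point that did not overshoot. This paper asks whether smaller placement errors are always worth at least as much as larger ones. They are not. Rectangular errors of width $T$ are at least as good as those of width $T'$, for every prior and reward rate, if and only if $T'/T$ is an integer. For general error laws with finite means, the criterion is divisibility under convolution. For priors on an interval $[0,B]$ which stochastically dominate the uniform law there, the possible sets of widths at which searching does not pay are exactly the closed additive semigroups containing a half-line. Nevertheless, a wider rectangular error never gains more than the cost of 13 search points, whatever the prior, the widths and the reward rate.

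## INTRODUCTION

Willman (1), motivated by mining, studied how to approach an uncertain boundary without crossing it when each search point misses its aim by an unobserved rectangular error. A related stopping problem is due to Derman and Ignall (2). In Willman's Bellman equation the error appears as a penalty proportional to its variance. This suggests that a more accurate instrument is always preferable. His prior changes with the error width, however, and his equation covers only well-separated search points. Here the prior is held fixed, all policies are admitted, and two questions are asked. When can the less accurate instrument earn more, and by how much? These questions do not appear to have been raised before, although a sequel (3) to Willman's report was not available to the author in full.

The closest earlier results concern the comparison of location experiments. Boll (4) showed that one error law is better than another in *all* decision problems exactly when it is a convolution factor of the other; see also Torgersen (5). For rectangular laws this requires an integer ratio of widths. Lehmann (6) found the criterion too demanding, and showed that in monotone decision problems the narrower rectangular law is always at least as good. Ramdas et al. (7) obtained minimax rates for estimating a threshold under rectangular placement errors and noisy responses. These results do not decide the present questions, since the searcher observes only signs and his reward depends on the errors themselves.

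Although the search looks like a monotone problem, it turns out to obey Boll's criterion exactly, and Lehmann's conclusion only up to a universal additive constant. The exact comparisons are obtained by constructing priors for which the first search point decides whether to search at all. The constant is obtained from a coding argument and a simulation.

## A SEARCH PROBLEM

The boundary $b\ge 0$ has a prior distribution with finite mean. At epoch $i=0,1,\dots$ the searcher either terminates or chooses an aim $m_i$. The actual search point is $y_i=m_i+e_i$, where the errors $e_i$ have law $F$ and are independent of each other and of $b$. The point is *safe* if $y_i\le b$. The searcher is told whether it is safe, but not where it is. Let

$$\lambda_i=\max\big(\{0\}\cup\{y_j: j<i,\ y_j\le b\}\big).$$

Termination at epoch $N$ gives the return

$$J=k\lambda_N-N,$$

where $k>0$ is the reward rate. A policy may randomize, and must terminate with probability one for every $b$.

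**Definition.** $V(F)$ is the supremum of the expected return over all policies. It is written $V(T)$ when $F$ is rectangular with width $T$.

Immediate termination shows that $V\ge0$. With rectangular errors, choosing an aim amounts to choosing a *window* $[a,a+T]$ on which the search point is uniformly distributed.

One comparison is immediate. Choosing at random among $n$ adjacent windows of width $T$ produces a window of width $nT$. Therefore

$$V(T)\ge V(nT),\qquad n=1,2,\dots. \tag{1}$$

## WHEN A SEARCH IS WORTH STARTING

Define

$$S(x)=\Pr(b\ge x),\qquad R(x)=x_+S(x),\qquad M(F)=\sup_m\int R(m+e)\,dF(e),$$

where $x_+=\max(x,0)$. The function $R$ is the revenue curve of monopoly pricing. The supremum of the expected return from exactly one search point is $kM(F)-1$. For rectangular errors, $M(T)$ is the largest average of $R$ over a window of width $T$.

**Definition.** The class $\mathcal P$ consists of the priors such that, for some $B>0$, $b\le B$ and $S(x)\ge 1-x/B$ on $[0,B]$.

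For example, $\mathcal P$ contains every prior with a nondecreasing density on $[0,B]$.

**LEMMA 1.** *Suppose that the prior is in $\mathcal P$, or that $S(l+t)\le S(l)S(t)$ for all $l,t\ge0$. Then $V(F)>0$ if and only if $kM(F)>1$.*

*Proof.* If $kM(F)>1$, one search point gives a positive expected return.

For the converse, condition on the searcher's random numbers and on the errors and results before epoch $i$. The conditional law of $b$ is the prior restricted to $[l,h)$, where $l=\lambda_i$ and $h$ is the least unsafe point so far (possibly $\infty$). For $l<y<h$, the conditional probability that $b\geq y$ is

$$\frac{S(y)-S(h)}{S(l)-S(h)}\le\frac{S(y)}{S(l)}.$$

Given also that $y_i=y$, the expectation of $\lambda_{i+1}-\lambda_i$ is therefore at most

$$(y-l)_+\,S(y)/S(l).$$

For a prior in $\mathcal P$ this is at most $R(y)$, because $S(l)\ge 1-l/B\ge (y-l)/y$ when $l<y\le B$. Under the other hypothesis it is at most $R(y-l)$. In either case, averaging over $e_i$ bounds the expected increment by $M(F)$.

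Summing over the epochs gives $E\lambda_N\le M(F)\,EN$. Hence $EJ\le0$ if $kM(F)\le 1$ and $EN<\infty$. If $EN=\infty$, then $EJ=-\infty$, since $\lambda_N\le b$. $\square$

The lemma already shows that accuracy can be harmful. Let $b$ be 4 or 8 with equal probability, and let $k=1/3$. This prior is in $\mathcal P$, with $R(x)=x$ on $[0,4]$ and $R(x)=x/2$ on $(4,8]$. The best window of width 4 is $[4,8]$, on which $R$ has average 3. On the wider window $[3,8]$ it has average $3.1$. Therefore

$$V(4)=0,\qquad V(5)\ge 1/30. \tag{2}$$

No policy, however many search points it uses, makes the more accurate instrument pay.

## A FAMILY OF PRIORS

The priors used below are perturbations of the "equal revenue" distributions of auction theory, for which $R$ is constant on an interval.

**LEMMA 2.** *Let $h$ be left-continuous on $[0,B]$, with $h\ge B/4$ and with $h(x)-x/4$ nonincreasing. There is a prior in $\mathcal P$ for which $R(x)=\min\{x,h(x)\}$ on $[0,B]$ and $R=0$ elsewhere.*

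*Proof.* Put $S(x)=\min\{1,h(x)/x\}$ on $(0,B]$, with $S=1$ to the left and $S=0$ to the right. The function $h(x)-x/4$ is nonnegative and nonincreasing, so

$$\frac{h(x)}x=\frac14+\frac{h(x)-x/4}{x}$$

is nonincreasing. Thus $S$ is nonincreasing and left-continuous, and it defines a prior on $[0,B]$. Finally, $h(x)/x\ge B/(4x)\ge1-x/B$. $\square$

## COMPARISON OF ERROR LAWS

**THEOREM 1.** *Let $F$ and $F'$ be error laws, where $F'$ has a finite mean. Then $V(F)\ge V(F')$ for every prior and every $k$ if and only if $F'=F*H$ for some probability law $H$. If there is no such $H$, some prior in $\mathcal P$ and some $k$ give $V(F)=0<V(F')$.*

*Proof.* If $F'=F*H$, a searcher with errors $F$ can reproduce any policy for $F'$ by adding to each aim an independent variable with law $H$.

Suppose that there is no such $H$. We begin with the separation argument familiar from the comparison of experiments. The set of all laws $F*H$ is convex. It is also closed under weak convergence, because tightness of $F*H_n$ implies tightness of $H_n$. Bounded Lipschitz functions generate the weak topology on probability laws. The Hahn–Banach theorem therefore gives a bounded Lipschitz function $g$ such that

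$$\int g\,dF'>\gamma,\qquad\text{where}\quad\gamma=\sup_m\int g(m+e)\,dF(e).$$

After a positive affine change of $g$, we may assume that $0\le g\le1$ and that its Lipschitz constant is at most $1/4$.

For $L\ge2$, apply Lemma 2 with $B=4L$ and $h(x)=L+g(x-2L)$. Since $R\le h$ on the whole line,

$$M(F)\le L+\gamma .$$

If $|x-2L|\le L/2$, then $x\ge L+1\ge h(x)$, and so $R(x)=h(x)$. Aiming at $2L$ gives

$$M(F')\ge L+\int g\,dF'-(L+1)\,F'\{|e|>L/2\}.$$

The last term tends to zero as $L\to\infty$, because $F'$ has a finite mean. Hence $M(F')>M(F)$ for large $L$. Choose $k$ so that $kM(F)\le1<kM(F')$, and apply Lemma 1. $\square$

A random variable $e$ is *self-decomposable* if, for each $0<c<1$, it has the law of $ce$ plus an independent variable. The next statement follows directly from the theorem.

**COROLLARY 1.** *Let the errors have the law of $\sigma e$, where $E|e|<\infty$. The optimal return is nonincreasing in $\sigma>0$ for every prior and every $k$ if and only if $e$ is self-decomposable.*

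Normal and two-sided exponential errors have this property. No bounded nonconstant error has it, since self-decomposable laws are infinitely divisible and nondegenerate infinitely divisible laws have unbounded support (8).

## THE UNPROFITABLE WIDTHS

For rectangular errors the failure of monotonicity can be described in more detail.

**Definition.** For a given prior and reward rate, the set of *unprofitable widths* is $\{T>0:V(T)=0\}$.

**THEOREM 2.** *A set $Z\subset(0,\infty)$ is the set of unprofitable widths for some prior in $\mathcal P$ and some $k$ if and only if $Z$ is closed in $(0,\infty)$, is closed under addition, and contains a half-line.*

*Proof.* ($\Rightarrow$) By Lemma 1, $T$ is unprofitable exactly when

$$\int_a^{a+T}\big(kR(x)-1\big)\,dx\le0\quad\text{for every }a. \tag{3}$$

This condition is preserved by limits and by sums of widths. It holds whenever $T\ge k\int R$.

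($\Leftarrow$) Choose $D>0$ with $[D,\infty)\subset Z$, and let

$$A=\{D\}\cup(D+Z).$$

This is a closed set with least element $D$, and it contains $[2D,\infty)$. Let $d(x)$ be the distance from $x$ to $A$, and let $p(x)$ be the smallest point of $A$ at that distance. Then $p$ is nondecreasing and left-continuous. Also, $d^2$ is locally Lipschitz, with derivative $2(x-p(x))$ almost everywhere. Define

$$h(x)=D+\frac{x-p(x)}4,\qquad B=2D,\qquad k=\frac1D .$$

On $[0,B]$ we have $p\le 2D$, so $h\ge B/4$. The function $h(x)-x/4=D-p(x)/4$ is nonincreasing. Lemma 2 therefore supplies a prior in $\mathcal P$.

For this prior $R\le h$ on $[0,\infty)$, since $h=D$ beyond $B$. Moreover $R=h$ on $[D,2D]$, since $h(x)\le D+(x-D)/4\le x$ there. For every $a$ and $T$,

$$\int_a^{a+T}(h-D)\,dx=\frac{d(a+T)^2-d(a)^2}{8}. \tag{4}$$

If $T\in Z$, then $A+T\subset A$, and hence $d(a+T)\le d(a)$. Equation (4) now gives (3) for $a\ge0$. For $a<0$, the integral of $R$ over $[a,a+T]$ is at most its integral over $[0,T]$. Thus $T$ is unprofitable.

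If $T\notin Z$, then $T<D$, and the window $[D,D+T]$ lies in the interval on which $R=h$. Since $d(D)=0$ and $d(D+T)>0$, Equation (4) shows that (3) fails at $a=D$. Thus $T$ is profitable. $\square$

In particular, $Z$ may be the union of $[2,\infty)$ and any closed subset of $[1,2]$. The widths between 1 and 2 at which searching does not pay can form a Cantor set.

The theorem also determines when one instrument is made redundant by several others. Let $V(T_1,\dots,T_n)$ be the optimal return when any of these widths may be selected at each epoch.

**COROLLARY 2.** *The inequality $V(T_1,\dots,T_n)\ge V(T')$ holds for every prior and every $k$ if and only if $T'$ is a sum of the widths $T_1,\dots,T_n$, with repetitions allowed. For $n=1$ the condition is that $T'/T_1$ be an integer.*

*Proof.* If $T'$ is such a sum, divide each window of width $T'$ into windows of the available widths. Select one of them with probability proportional to its width. This reproduces any policy for $T'$.

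Otherwise, choose $D>T'$, and let $Z$ consist of $[D,\infty)$ and all such sums. Theorem 2 gives a prior in $\mathcal P$ and a $k$ such that $V(T')>0$, while $kM(T_j)\le1$ for each $j$. The proof of Lemma 1 bounds each increment separately, so it remains valid when the width varies between epochs. Hence $V(T_1,\dots,T_n)=0$. $\square$

A log-concave prior, such as a trapezoidal one on the positive axis, cannot produce an irregular set of unprofitable widths.

**COROLLARY 3.** *If the prior has a log-concave density, then for each $k$ there is a $T^*\ge0$ such that $V(T)>0$ exactly when $T<T^*$.*

*Proof.* The function $S$ is log-concave and $S(0)=1$, so $S(l+t)\le S(l)S(t)$. By Lemma 1, the unprofitable widths are again described by (3). They form a closed set, which is nonempty because $\int R<\infty$.

The function $R$ is log-concave, and hence unimodal. Any window can therefore be shortened to any smaller width without reducing the average of $R$, by discarding the part on which $R$ is least. Thus $M(T)$ is nonincreasing. $\square$

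## A COUNTING LEMMA

It remains to determine how large the advantage of a wider error can be. Bounding the effect of each search point separately is insufficient, since the number of points is not bounded. We show first that the points which fall far from the boundary, together with the final shortfall, must pay for locating the boundary to within one unit.

Consider any policy $\pi$ with rectangular errors, whose widths may be chosen anew at each epoch. Call a search point *near* if $|y_i-b|<2$, and *far* otherwise. Let $N_{\rm near}$ and $N_{\rm far}$ count these points, and define

$$\delta=b-\lambda_N,\qquad X=N_{\rm far}+(\delta-1)_+ .$$

The symbol $E_b$ denotes expectation for a fixed boundary $b$.

**LEMMA 3.** *There are positive numbers $q_0,q_1,\dots$ with $\sum q_j\le1$ such that*

$$\log_2(1/q_j)\le E_bX+\log_2 19\qquad\text{for all } b\in[j,j+1).$$

*Proof.* Choose arbitrary points $b_j\in[j,j+1)$. Fix the searcher's random numbers and the relative position of each search point within its window. The policy then becomes a binary tree. Each nonterminal node carries a definite point $y$, and a boundary $b$ goes right if $y\le b$ and left otherwise. With probability one, every $b_j$ reaches a terminal node.

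Let $\mathcal B$ be a nonempty finite set of the $b_j$ whose indices are congruent modulo 3. Its members are more than 2 apart. Call a node a *fork* if members of $\mathcal B$ leave it in both directions. Let $f(b)$ be the number of forks on the path of $b$. Suppressing the other nodes and applying Kraft's equality shows that $\sum2^{-f}=1$, where the sum is over the terminal nodes reached by $\mathcal B$.

At most two forks on the path of $b\in\mathcal B$ carry near points. Indeed, a fork with $b-2<y\le b$ separates $b$ from all smaller members of $\mathcal B$, so no later fork on this path has $y\le b$. Likewise, after a fork with $b<y<b+2$, no later fork on the path has $y>b$. Consequently

$$N_{\rm far}(b)\ge f(b)-2.$$

The members of $\mathcal B$ which reach the same terminal node have the same $\lambda_N$, and this does not exceed the smallest of them. The $i$th member after the smallest therefore has $\delta>3i-1$. Summing over the members at that node gives

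$$\sum2^{-(\delta-1)_+}\le1+\sum_{i\ge1}2^{-(3i-2)}=\frac{11}7 .$$

It follows that $\sum_{b\in\mathcal B}2^{-X(b)}\le44/7$. Exhausting the three residue classes, we obtain

$$\sum_j2^{-X(b_j)}\le\frac{132}7 .$$

By Jensen's inequality, the same bound holds with $E_{b_j}X$ in place of $X(b_j)$. Since the $b_j$ were arbitrary, the numbers

$$r_j=\sup_{b\in[j,j+1)}2^{-E_bX}$$

have sum at most $132/7$. Take $q_j=(r_j+2^{-j-4})/19$, and note that $132/7+1/8<19$. $\square$

## THE ADVANTAGE OF A WIDER ERROR

**THEOREM 3.** *Fix $k>0$ and $T>0$. Let $\pi$ be any policy whose errors are rectangular with widths at least $T$, possibly chosen anew at each epoch. There is a policy $\pi^*$, using only the width $T$, such that*

$$E_bJ(\pi^*)\ge E_bJ(\pi)-13\qquad\text{for every } b\ge0.$$

*In particular, $V(T')\le V(T)+13$ for every prior, every $k$ and every $T'\ge T$.*

*Proof.* Let $n$ be the least positive integer with $knT\ge1$, and take $nT$ as the unit of length. Windows of unit width are available to $\pi^*$ by the randomization used for (1). In the new units $k\ge1$. If $n>1$, then $k<n/(n-1)\le2$. Thus either $k<2$ or $T=1$.

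Since $J=kb-(N+k\delta)$, it suffices to compare the losses $N+k\delta$. The quantities $N$, $\delta$, $X$ and $q_j$ below refer to $\pi$. The symbol $\lambda^*$ denotes the current value of $\lambda_i$ under $\pi^*$. The policy $\pi^*$ has three stages.

*Stage 1: locating the boundary within two units.* We adapt the alphabetic code of Gilbert and Moore (9). Put

$$u_j=(q_j+q_{j+1})/2,\qquad j\geq 0,$$

and lay half-open intervals of lengths $u_0,u_1,\dots$ consecutively in $[0,1)$. The $j$th contains a dyadic interval $I_j$ of length greater than $u_j/4$.

Starting from $[0,1)$, repeatedly replace the current dyadic interval by one of its halves, until it contains only one $I_j$:

- If only one half contains any $I_j$, take that half without searching.
- Otherwise, let $i$ be the least index with $I_i$ in the right half, and search the window $[i,i+1]$. Take the right half if the point is safe, and the left half if it is not.

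The indices $j$ for which $I_j$ lies in the current interval always form a block of consecutive integers from $l$ to $m$, where $m$ may be infinite. By induction,

$$l\le\lambda^*\le b<m+2,$$

because a safe point gives $\lambda^*\ge i$ and an unsafe one gives $b<i+1$.

Let $c=\lfloor b\rfloor$. The displayed inequalities show that the block always contains $c$ or $c-1$. The corresponding interval $I_j$ has length greater than $q_c/8$. Hence there are at most $\log_2(1/q_c)+3$ halvings. By Lemma 3, this stage uses at most

$$E_bX+\log_2 19+3<E_bX+8$$

search points. It ends with a known integer $j$ such that $j\le\lambda^*\le b<j+2$.

If $k<2$, terminate here. The loss is at most $E_bX+8+4$, and $X\le N+k\delta$ because $k\ge1$. This proves the theorem in that case. Assume from now on that $T=1$.

*Stage 2: locating the boundary within one unit.* Search the window $[j+\frac12,j+\frac32]$. Put $v=j+\frac12$ if the point is safe, and $v=j$ otherwise. Then

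$$v\le\lambda^*\le b<v+\tfrac32 .$$

Next use a fair coin repeatedly to choose between the windows $[v+\frac12,v+\frac32]$ and $[v,v+1]$. (This is a "Bernoulli race" in the terminology of Ref. 10.) Stop when the first window gives a safe point, and put $u=v+\frac12$, or when the second gives an unsafe point, and put $u=v$. Each trial ends the race with probability

$$\tfrac12\Big[(b-v-\tfrac12)_++(v+1-b)_+\Big]\ge\tfrac14 .$$

This stage therefore uses at most five search points on average. It ends with a known $u$ such that

$$u\le\lambda^*\le b<u+1 .$$

*Stage 3: simulating $\pi$.* Run $\pi$ from its beginning, with fresh random numbers. Suppose that it calls for a window $W=[a,a']$, whose width is at least 1.

If $W$ misses $[u,u+1]$, let $W^*$ be empty. Otherwise let $W^*=[t,t+1]$, where $t$ is the point of $[a,a'-1]$ closest to $u$. In both cases

$$W\cap[u,u+1]\subset W^*\subset W\cap[u-1,u+2].$$

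With probability $|W^*|/|W|$, search $W^*$ and report the result to $\pi$. With the remaining probability, draw a fictitious point uniformly from $W\setminus W^*$. It lies outside $[u,u+1]$, so the searcher already knows whether it is safe, and reports this at no cost. Terminate when $\pi$ does.

Conditionally on $b$ and on everything preceding it, the real or fictitious point is uniform on $W$. Its result is always reported correctly. The simulated run therefore has exactly the law of $\pi$ for the boundary $b$.

Every real point in this stage lies in $[u-1,u+2]$, and so is almost surely near. The expected cost of the stage is thus at most $E_bN_{\rm near}$. Every safe fictitious point is less than $u$, and $u\le\lambda^*$. Hence the final shortfall $b-\lambda^*$ is at most the simulated shortfall $\delta$. It is also less than 1.

Adding the three stages, the expected loss of $\pi^*$ is at most

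$$
\begin{aligned}
&(E_bX+8)+5+E_bN_{\rm near}+kE_b\min(\delta,1)\\
&\qquad=E_b\big[N+(\delta-1)_++k\min(\delta,1)\big]+13\\
&\qquad\le E_b[N+k\delta]+13,
\end{aligned}
$$

where the last step uses $k\ge1$. Integration against the prior gives the assertion about $V$. $\square$

The results for rectangular errors can be collected in terms of

$$\Delta(r)=\sup\,[V(rT)-V(T)],\qquad r\ge1,$$

where the supremum is over priors and reward rates. By a change of units, it does not depend on $T$.

1. $\Delta(r)=0$ if $r$ is an integer, and $\Delta(r)>0$ otherwise.
2. $\Delta(r)\le13$ for every $r$.
3. $\Delta(5/4)\ge1/30$, by the example (2).
4. For priors in $\mathcal P$, the possible sets of unprofitable widths are exactly the closed additive semigroups in $(0,\infty)$ which contain a half-line.
5. For log-concave priors, the unprofitable widths form a half-line.

## DISCUSSION

Each search point serves both as a measurement and as a candidate for the reward. In its second role it averages the curve $R$ over its window. When $R$ has several peaks, a wide window can cover two of them while a somewhat narrower one cannot. Theorems 1 and 2 show that this is enough to defeat every universal comparison of instruments except those obtained by exact imitation.

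Theorem 3 shows that, for rectangular errors, the effect cannot accumulate over a long search. The narrower instrument can locate the boundary for essentially what the wider one spends on distant points, and can imitate the wider one exactly thereafter. Since the inequality holds for each boundary location, it also applies to the worst-case expected loss over any set of locations.

The constant 13 has not been optimized, and the value of $\sup_r\Delta(r)$ is confined here only to the interval $[1/30,\,13]$. For log-concave priors, Corollary 3 orders the widths by whether searching pays; it is not proved that $V(T)$ itself is nonincreasing. No counterpart of Theorem 3 is claimed for other error shapes.

For the choice of equipment, the conclusion is that a narrower rectangular error is never worse by more than a fixed number of search points. When the search is close to breaking even, however, it can fail to pay where a wider error succeeds.
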